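# Bias and ill-posedness are reciprocal in Laguerre and Hermite regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares regression on the first $m$ Laguerre or Hermite functions depends on the design through two quantities: the squared bias and the norm of the inverse Gram matrix. We show that they are reciprocal for polynomial regression functions. For light-tailed designs, symmetric in the Hermite case, their product has an explicit equivalent which does not depend on the design. Non asymptotic inequalities extend the relation to other designs and to a class of entire functions. Consequently, adaptive estimation with the usual squared cutoff cannot improve on the risk exponent $1/2$ for a straight line, whatever the design. We also find the exact growth of the inverse Gram matrix for exponential, Gaussian and Pareto designs.

**Keywords** Gram matrix · Hermite basis · Laguerre basis · Model selection · Orthogonal polynomials

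## 1 Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be a sample from the model

$$Y_i=b(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i)=0,\quad \mathrm{Var}(\varepsilon_i)=\sigma_\varepsilon^2, \tag{1}$$

where the $X_i$ are i.i.d. with density $f$ on $\mathbb R^+$ or $\mathbb R$, and the $\varepsilon_i$ are i.i.d. and independent of the design.

Penalized least squares estimation of $b$ is well understood on a compact set where $f$ is bounded below (Baraud, 2002). Building on Cohen *et al.* (2013), Comte and Genon-Catalot (2020a) carried it over to the space $S_m$ spanned by the first $m$ Laguerre or Hermite functions. The Gram matrix $\Psi_m$ of these functions in $\mathbb L^2(f)$ degenerates as $m$ grows, and they interpret $\|\Psi_m^{-1}\|_{\rm op}$ as a degree of ill-posedness. Their adaptive estimator uses only the dimensions for which the empirical Gram matrix satisfies $m\|\widehat\Psi_m^{-1}\|_{\rm op}^2\lesssim n/\log n$. The method has since been applied to diffusions (Comte and Genon-Catalot, 2020b) and to several covariates (Dussap, 2023).

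Little is known about $\|\Psi_m^{-1}\|_{\rm op}$ itself. Comte and Genon-Catalot (2020a) bound it below by $c\sqrt m$. For polynomial tails they give an upper bound $Cm^k$, which their experiments suggest is sharp. Further polynomial upper bounds are in Ella-Mintsa (2026). For one Gaussian weight, the matrix also arises in spectral methods, where Dai (2026) estimates its smallest eigenvalue. The bias, for its part, is handled by a separate regularity assumption. For exponential and Gaussian designs, Comte and Genon-Catalot (2020a, Section 3.4) expect the ill-posedness to grow exponentially, and suggest that a small bias may compensate for it.

We ask whether this compensation obeys a law: *how much approximation does a given amount of ill-posedness buy?* The natural test functions are the polynomials, which the non compact theory was designed to allow. For the Laguerre basis and $b\equiv1$, we find that

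$$\inf_{t\in S_m}\int(1-t)^2f\ \times\ \|\Psi_{m+1}^{-1}\|_{\rm op}\ \sim\ \frac1{2\sqrt{\pi m}} \tag{2}$$

for **every** sufficiently light-tailed density $f$, however irregular. Each factor varies faster than exponentially with $m$ and depends strongly on $f$, but the design cancels in the product.

Our main findings are the following.

- We prove (2), together with its version for all polynomials and for the Hermite basis.
- Up to powers of $m$, the lower bound on the bias holds for every design. For monotone designs, the reverse bound holds, with a tail term, on an infinite dimensional class of functions.
- We give equivalents of $\|\Psi_m^{-1}\|_{\rm op}$ for exponential, Gaussian and regularly varying designs. This settles the two points left open above.
- For polynomial $b\neq0$ and any bounded monotone design having all its moments, a cutoff on $\|\widehat\Psi_m^{-1}\|_{\rm op}^\gamma$ yields the risk $n^{-1/\gamma+o(1)}$. No design gives a better exponent. The square in the usual cutoff therefore costs exactly half of the parametric exponent.

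That fast convergence can force ill-conditioning is familiar in numerical analysis: Platte *et al.* (2011) prove it for equispaced samples. Several of our tools are also classical. Small eigenvalues of Hankel matrices were computed from the last orthonormal polynomials by Szegő (1936) and Widom and Wilf (1966). Estimating approximation errors through divided differences goes back to Bernstein (see Meinardus, 1967). Sums of exponential variables appear in the interpolation formulas of Holt and Vaaler (1996). To our knowledge, the reciprocity and its statistical consequences are new.

Section 2 gives notation and preliminary inequalities. Section 3 contains the results on a fixed space, and Section 4 applies them to the adaptive estimator. Section 5 concludes, and the proofs are in Section 6.

## 2 Projection spaces and preliminary results

### 2.1 Definitions

We treat both bases together. Set $\beta=1$, $A=\mathbb R^+$ in the Laguerre case and $\beta=2$, $A=\mathbb R$ in the Hermite case, and let

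$$Q(z)=z^\beta/\beta,\qquad a_m=(2m)^{1/\beta}.$$

The orthonormal basis of $\mathbb L^2(A,dx)$ is $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$ or $\varphi_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$, so that

$$S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})=\{qe^{-Q}:\ q\text{ polynomial},\ \deg q<m\}.$$

Standard facts on orthogonal polynomials are taken from Szegő (1975).

The density $f$ is carried by $A$. We write $\|\cdot\|$, $\|\cdot\|_f$ and $\|\cdot\|_n$ for the $\mathbb L^2$-norms associated with $dx$, $f(x)dx$ and the empirical measure of the design, and likewise for scalar products. Let $\Psi_m=(\langle\varphi_j,\varphi_k\rangle_f)_{j,k<m}$ and $\widehat\Psi_m=(\langle\varphi_j,\varphi_k\rangle_n)_{j,k<m}$. The quantities to be compared are

$$\lambda_m=\frac1{\|\Psi_m^{-1}\|_{\rm op}}=\min_{t\in S_m,\ \|t\|=1}\|t\|_f^2,\qquad B_m(b)=\inf_{t\in S_m}\|b-t\|_f^2. \tag{3}$$

Both are nonincreasing in $m$, as is the smallest eigenvalue $\hat\lambda_m$ of $\widehat\Psi_m$. Positive constants $c,C$ may change from line to line and never depend on $m$ or $n$.

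Let $q_j$ be the monic orthogonal polynomials of the weight $fe^{-2Q}$. Put $t_j=q_je^{-Q}$ and $\vartheta_j=t_j/\|t_j\|_f$. The weight has an exponential moment, so $(\vartheta_j)_{j\ge0}$ is an orthonormal basis of $\mathbb L^2(f)$. Therefore

$$B_m(b)=\sum_{j\ge m}\langle b,\vartheta_j\rangle_f^2,\qquad \|\Psi_m^{-1}\|_{\rm op}=\big\|(\langle\vartheta_j,\vartheta_k\rangle)_{j,k<m}\big\|_{\rm op}. \tag{4}$$

### 2.2 Useful inequalities

The bound $|\varphi_j|\le\sqrt2$ and the three-term recurrence give, for $t\in S_m$,

$$\|t\|_\infty^2\le2m\|t\|^2,\qquad \|xt\|\le a_m\|t\|. \tag{5}$$

**Lemma 1** *For every density $f$, $\lambda_{m+1}\le C\big(e^{-cm}+\mathbb P(|X_1|^\beta>m/2)\big)$.*

Thus $\lambda_m\to0$, and the decay is faster than any power of $m$ if $X_1$ has all its moments. We shall use one or the other of the following assumptions.

**(A1)** For all $\theta>0$, $\mathbb E\exp\big(\theta|X_1|^\beta\log(1+|X_1|)\big)<\infty$. In the Hermite case, $f$ is even.

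**(A2)** $f$ is bounded and is a nonincreasing function of $|x|$.

The moment condition in (A1) holds for compact supports and for tails $\exp(-|x|^s)$ with $s>\beta$. It requires no regularity or lower bound on $f$.

**Lemma 2** *Under* (A2), *$\lambda_{m+1}\ge cm^{-4}\lambda_m$. Moreover, for $t\in S_{m+1}$ and $x\in A$,*

$$(1+|x|)f(x)t^2(x)\le Cm^2\|t\|_f^2. \tag{6}$$

## 3 Reciprocity on a fixed space

### 3.1 The exact law

**Theorem 1** *Assume* (A1), *and let $b$ be a polynomial of degree $d$ with leading coefficient $b_d\ne0$. In the Laguerre case, as $m\to\infty$,*

$$B_m(b)\,\|\Psi_{m+1}^{-1}\|_{\rm op}\sim\frac{b_d^2}{2\sqrt\pi}\,m^{2d-1/2}.$$

*In the Hermite case, as $m\to\infty$ with $m-d$ even,*

$$B_m(b)\,\|\Psi_{m+1}^{-1}\|_{\rm op}\sim\sqrt{\frac2\pi}\;b_d^2\,m^{d-1},$$

*and the product is $o(m^{d-1})$ when $m-d$ is odd.*

The design cancels for the following reason. The function $t_m$ has a high peak at a point $z$ far from the bulk of the design, and the height of this peak governs the ill-posedness. The same point is the saddle point of the contour integral which expresses the bias, and there the height appears in the denominator.

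### 3.2 Non asymptotic bounds

For an entire function $b$, real on $\mathbb R$, let

$$\omega_b(r)=\sup_{z\in\mathbb C,\ |z|\le r}\big|b(z)e^{Q(z)}\big|\,e^{-Q(|z|)}.$$

We call $b$ *tempered* if $\omega_b$ grows at most polynomially. Polynomials are tempered. In the Laguerre case, so are the Poisson mixtures $e^{-x}\sum_kh(k)x^k/k!$ with $h$ of polynomial growth. In the Hermite case, so are the sinusoids and the convolutions $\int h(y)e^{-(x-y)^2}dy$ with $h$ of polynomial growth, for instance the probit curve.

**Theorem 2** (i) *Let $b\neq0$ be a polynomial of degree $d$. There exist $c_b,m_b>0$, depending only on $b$, such that for every density $f$ with $b\in\mathbb L^2(f)$,*

$$B_m(b)\ge c_b\,m^{-3}\lambda_{m+1}$$

*for all $m\ge m_b$, with $m-d$ even in the Hermite case.*

(ii) *Assume* (A2) *and put $\delta_m=m^3\lambda_{m+1}$. There exists $C$, depending only on $f$, such that for all entire $b\in\mathbb L^2(f)$ and all $m\ge1$,*

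$$B_m(b)\le C\Big(\omega_b^2(2a_{m+1})\,\delta_m+\int_Ab^2\,(f\wedge\delta_m)\,dx\Big).$$

**Corollary 1** *Assume* (A2) *and that $X_1$ has all its moments. Then every tempered $b$ satisfies*

$$B_m(b)\le\|\Psi_m^{-1}\|_{\rm op}^{-1+o(1)},$$

*with equality if $b$ is a nonzero polynomial.*

### 3.3 Examples of designs

For $\theta>0$, let $f_\theta$ be the density on $A$ proportional to $e^{-\theta Q}$. It is exponential with rate $\theta$ in the Laguerre case, and $\mathcal N(0,1/\theta)$ in the Hermite case.

**Proposition 1** *If $f=f_\theta$, then in the Laguerre and Hermite cases respectively,*

$$\|\Psi_m^{-1}\|_{\rm op}\sim\frac{(1+\theta)^{2m+1}}{2\theta^{5/2}\sqrt{\pi(2+\theta)m}},\qquad \|\Psi_m^{-1}\|_{\rm op}\sim\frac{(1+\theta)^{m+3/2}}{\theta^2\sqrt{(2+\theta)m}}.$$

*In the Laguerre case, moreover, $B_m(1)=(1+\theta)^{-2m}$.*

For the exponential design, (2) thus holds with the extra factor $(1+\theta)^3\theta^{-5/2}(2+\theta)^{-1/2}>1$. This factor tends to 1 as $\theta\to\infty$. It shows that one exponential moment cannot replace (A1) in Theorem 1.

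**Proposition 2** *Assume* (A2) *and let $0<\epsilon<1$. There is $c>0$ such that, for large $m$,*

$$(1-e^{-cm})\,f\big((1+\epsilon)a_m\big)\le\lambda_m\le f\big((1-\epsilon)a_m\big)+e^{-cm}.$$

*In particular, $\|\Psi_m^{-1}\|_{\rm op}\sim1/f(a_m)$ if $f$ is regularly varying.*

By (3), densities of the same order have eigenvalues $\lambda_m$ of the same order. Hence $f\asymp(1+|x|^\beta)^{-k}$ implies $\|\Psi_m^{-1}\|_{\rm op}\asymp m^k$, and Proposition 9 of Comte and Genon-Catalot (2020a) is sharp.

## 4 Adaptive procedure

For $\gamma\ge1$, $\mathfrak d>0$ and $\kappa\ge0$, define

$$\widehat{\mathcal M}_n=\Big\{m\ge1:\ m\big(\|\widehat\Psi_m^{-1}\|_{\rm op}^\gamma\vee1\big)\le\mathfrak d\frac n{\log n}\Big\},\qquad \hat m=\arg\min_{m\in\widehat{\mathcal M}_n}\Big\{-\|\hat b_m\|_n^2+\kappa\sigma_\varepsilon^2\frac mn\Big\},$$

where $\hat b_m$ is the least squares estimator on $S_m$. Let $\widehat M_n=\max\widehat{\mathcal M}_n$. If the collection is empty, we set $\widehat M_n=\hat m=0$ and $S_0=\{0\}$.

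The adaptive estimator of Comte and Genon-Catalot (2020a) corresponds to $\gamma=2$, while their cutoff on a fixed space has exponent $\gamma=1$. We first give a lower bound valid for any design and any selection rule.

**Theorem 3** *Let $f$ be any density. Let $b\in\mathbb L^2(f)$ be a nonzero polynomial, or a function such that $\int_{\{f>0\}}b^2dx=\infty$. Then, for any estimators $T_n$ with values in $S_{\widehat M_n}$ and any $\epsilon>0$,*

$$\limsup_{n\to\infty}\ n^{1/\gamma+\epsilon}\,\mathbb E\|T_n-b\|_f^2=\infty.$$

Reciprocity shows that this exponent is attained.

**Theorem 4** *Let $\gamma>1$, or $\gamma=1$ and $\mathfrak d\le10^{-3}$. Consider the bound*

$$\mathbb E\|\hat b_{\hat m}-b\|_f^2\le n^{-1/\gamma+o(1)}. \tag{7}$$

(i) *Assume* (A2) *and that $X_1$ has all its moments. Then* (7) *holds for all tempered $b$, with equality for nonzero polynomials.*

(ii) *Under* (A1), (7) *holds for all polynomials.*

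(iii) *Let $b\in\mathbb L^4(f_\theta)$ for all $\theta>0$. Then* (7) *holds under every design $f_\theta$ if and only if $b$ is a.e. equal to an entire function with $\omega_b(r)\le e^{o(r^\beta)}$.*

For instance, uniform, half-normal, exponential and stretched exponential designs have very different degrees of ill-posedness in the Laguerre basis. With $\gamma=2$, all of them give the risk $n^{-1/2+o(1)}$ for a straight line. With $\gamma=1$, all of them give $n^{-1+o(1)}$.

Since $\kappa=0$ is allowed, the latter rate is reached by taking the largest dimension which passes the cutoff. This choice does not use the responses.

## 5 Concluding remarks

For polynomial regression functions, a cutoff on the inverse Gram matrix acts as a floor on the bias. Under the assumptions of Theorem 4(i), the design determines the dimension at which the cutoff operates, but it has no effect on the exponent of the risk. An oracle inequality over the restricted collection cannot reveal this floor, since the oracle is subject to it too.

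Our results have some limits. The powers of $m$ in Theorem 2 are not optimized. They matter for designs with polynomial tails, for which we do not determine the risk exponent. In the Hermite case, the upper bounds on the bias require a symmetric design, whereas Theorems 2(i) and 3 do not.

## 6 Proofs

We write $F=be^Q$ and denote divided differences by $F[x_0,\dots,x_m]$. By the Hermite–Genocchi formula, $F[x_0,\dots,x_m]$ is the mean of $F^{(m)}/m!$ under a probability which depends only on the nodes and is carried by their convex hull.

A polynomial $q\neq0$ is called *admissible* if its zeros are real and nonnegative (Laguerre case), or if its zeros are real and it is even or odd (Hermite case). Looking at each factor $\zeta-x_i$ or $\zeta^2-x_i^2$, we see that such a polynomial satisfies

$$|q(\zeta)|\ge|q(|\zeta|)|,\qquad\zeta\in\mathbb C. \tag{8}$$

We use the inequalities of Remez, Nikolskii and Markov (see Borwein and Erdélyi, 1995). If $\deg q\le m$, $I$ is an interval and $E\subset I$ has positive measure, they state that

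$$\sup_I|q|\le\Big(\frac{4|I|}{|E|}\Big)^m\sup_E|q|,\qquad \sup_Iq^2\le\frac{Cm^2}{|I|}\int_Iq^2,\qquad\int_Iq'^2\le\frac{Cm^4}{|I|^2}\int_Iq^2. \tag{9}$$

### 6.1 Proof of Lemmas 1 and 2

Take $t=x^me^{-Q}\in S_{m+1}$. The function $t^2$ is maximal at $z=m^{1/\beta}$, and $(\log t^2)''\ge-4$ on $[z,\infty)$. Hence $\|t\|^2\ge c\,t^2(z)$. For $|x|^\beta\le m/2$, we have $t^2(x)\le(\sqrt e/2)^{2m/\beta}t^2(z)$. Lemma 1 follows from (3). □

For Lemma 2, let $w=fe^{-2Q}$ and choose $T_0>0$ with $w(T_0)>0$. Then $\tilde w=w\wedge w(T_0)$ satisfies $\tilde w\le w\le C\tilde w$. For $0<s<w(T_0)$, the set $\{\tilde w>s\}$ is, up to endpoints, an interval $A\cap[-T,T]$ with $T\ge T_0$.

Let $t=qe^{-Q}\in S_{m+1}$ and $t^*=q'e^{-Q}\in S_m$. Apply the last two inequalities of (9) on these level sets and integrate in $s$. This gives (6) and $\|t^*\|_f\le Cm^2\|t\|_f$.

The Poincaré inequality for the exponential or Gaussian weight $e^{-2Q}$ gives $\|t-\alpha\varphi_0\|\le\|t^*\|$, where $\alpha=\langle t,\varphi_0\rangle$. Therefore $|\alpha|\,\|\varphi_0\|_f\le\|t\|_f+\|f\|_\infty^{1/2}\|t^*\|$, and

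$$\|t\|\le C(\|t\|_f+\|t^*\|)\le C(1+m^2\lambda_m^{-1/2})\|t\|_f.$$

As $\lambda_m\le\lambda_1$, we get $\lambda_{m+1}\ge cm^{-4}\lambda_m$. □

### 6.2 Proof of Theorem 1

**Step 1: localization.** We claim that, for all $\epsilon,K>0$,

$$\sup_{t\in S_{m+1},\ \|t\|_f=1}\ \int_{|x|^\beta>\epsilon m}m^{Km}e^{K|x|^\beta}\,t^2(x)f(x)\,dx\longrightarrow0. \tag{10}$$

Indeed, $fe^{-2Q}\ge c$ on some bounded set of positive measure. If $t=qe^{-Q}$ and $\|t\|_f=1$, then $|q|\le C$ on at least half of this set. The Remez inequality then gives $|t(x)|\le(C(1+|x|))^m$ on $A$.

For large $m$ and $|x|^\beta>\epsilon m$, the integrand in (10) is thus at most $\exp(\theta|x|^\beta\log(1+|x|))f(x)$, with $\theta$ independent of $m$ and $t$. The claim follows from (A1).

In particular, there is a sequence $\eta_m\to0$ such that $\|xt\|_f\le\eta_mm^{1/\beta}\|t\|_f$ on $S_{m+1}$. Let $x_1<\dots<x_m$ be the zeros of $q_m$. For $t=t_m/(x-x_i)$, orthogonality gives $x_i\|t\|_f^2=\langle xt,t\rangle_f$. Also, $q_{m+1}$ has minimal norm among monic polynomials of its degree. Hence

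$$\max_i|x_i|\le\eta_mm^{1/\beta},\qquad\|t_{m+1}\|_f\le\|xt_m\|_f\le\eta_mm^{1/\beta}\|t_m\|_f. \tag{11}$$

Note that $q_m$ is admissible. In the Hermite case, this uses that $f$ is even.

**Step 2: the peak of $t_m$.** On $(x_m,\infty)$, the function $\log t_m$ is strictly concave. Its maximum point $z=z_m$ solves $\sum_iz/(z-x_i)=z^\beta$, so $z^\beta\sim m$ by (11).

Let $\psi(w)=\log\big(t_m(ze^w)/t_m(z)\big)$ for complex $w$ near 0. Then $\psi(0)=\psi'(0)=0$ and, with $\zeta=ze^w$,

$$\psi''(w)=-\sum_i\frac{x_i\zeta}{(\zeta-x_i)^2}-\beta\zeta^\beta=-\beta m(1+o(1))\qquad\text{if }w=o(1).$$

Thus, locally uniformly in $v\in\mathbb C$,

$$t_m(ze^{v/\sqrt m})/t_m(z)\longrightarrow e^{-\beta v^2/2}. \tag{12}$$

We integrate $t_m^2$ over $(x_m,\infty)$ by setting $x=z(1+v/\sqrt m)$. By (12) and log-concavity, $t_m(x)/t_m(z)\le Ce^{-|v|/4}$ for large $m$, so dominated convergence applies. In the Hermite case, $(-\infty,-x_m)$ contributes the same amount. The region $|x|\le x_m$ is negligible, since there $|t_m|\le(2\eta_mm^{1/\beta})^m$, while $t_m(z)\ge(cm^{1/\beta})^m$. We obtain

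$$\|t_m\|^2\sim t_m^2(z)\,z\sqrt{\beta\pi/m}. \tag{13}$$

The zeros of $q_m$ and $q_{m+1}$ interlace, so $t_{m+1}(z_{m+1})\ge t_{m+1}(z_m)\ge z_mt_m(z_m)/2$ for large $m$. With (11) and (13), this gives

$$\|\vartheta_{m+1}\|/\|\vartheta_m\|\ge c/\eta_m\longrightarrow\infty. \tag{14}$$

By (4), $\|\Psi_{m+1}^{-1}\|_{\rm op}$ lies between $\|\vartheta_m\|^2$ and $\sum_{j\le m}\|\vartheta_j\|^2$. Therefore

$$\|\Psi_{m+1}^{-1}\|_{\rm op}\sim\|\vartheta_m\|^2. \tag{15}$$

**Step 3: the coefficients of $b$.** Let $g(x)=F[x,x_1,\dots,x_m]$. Newton's interpolation formula shows that $b-gt_m\in S_m$, whence

$$\langle b,\vartheta_m\rangle_f\,\|\vartheta_m\|=\int_A\|t_m\|\,g(x)\,\vartheta_m^2(x)f(x)\,dx. \tag{16}$$

Fix a small $\epsilon>0$. For $|x|^\beta\le\epsilon m$, the contour formula for divided differences gives

$$g(x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{b(\zeta)}{t_m(\zeta)}\,\frac\zeta{\zeta-x}\,d\phi,\qquad\zeta=ze^{i\phi}.$$

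Here $\zeta/(\zeta-x)=1+O(\sqrt\epsilon)$, and (8) yields

$$|t_m(z)/t_m(\zeta)|\le e^{-Q(z)(1-\cos\beta\phi)}.$$

Put $\phi=v/\sqrt m$. By (12) and dominated convergence, the arc $|\phi|\le\pi/\beta$ contributes

$$\frac{z^d}{t_m(z)\sqrt{2\pi\beta m}}\big(b_d+O(\sqrt\epsilon)+o(1)\big),$$

uniformly in $x$. In the Hermite case, the opposite arc contributes the same expression with $(-1)^{m+d}b_d$ in place of $b_d$.

Let $\chi_m=0$ in the Hermite case with $m-d$ odd, and $\chi_m=1$ otherwise. When we multiply by $\|t_m\|$ and use (13), the height $t_m(z)$ cancels:

$$\|t_m\|\,g(x)=k_m\big(\chi_mb_d+O(\sqrt\epsilon)+o(1)\big),\qquad k_m^2=\frac{\beta^{3/2}}{2\sqrt\pi}\,m^{(2d+1)/\beta-3/2}.$$

For $|x|^\beta>\epsilon m$, the Hermite–Genocchi formula and Cauchy's estimate give

$$|g(x)|\le\max_{|\zeta|\le|x|+1}|F(\zeta)|\le Ce^{2|x|^\beta}.$$

Moreover, $\|t_m\|/k_m\le m^{Km}$ for some $K$. By (10), this region contributes $o(k_m)$ to (16), and it carries a vanishing part of the probability $\vartheta_m^2f\,dx$. As $\epsilon$ is arbitrary,

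$$\langle b,\vartheta_m\rangle_f^2=(\chi_mb_d^2+o(1))\,k_m^2/\|\vartheta_m\|^2.$$

By (14), the terms $j>m$ in the series (4) sum to $o(k_m^2/\|\vartheta_m\|^2)$. We conclude with (15). □

### 6.3 Proof of Theorem 2(i)

We may assume $b_d>0$. Let $Z\sim\mathcal N(0,1)$. Define $F_+(x)=e^x$ in the Laguerre case and $F_+(x)=\mathbb E(e^{xZ}\mathbf 1_{Z>0})$ in the Hermite case. We first check that, for large $m$ of the required parity,

$$F^{(m)}\ge c\,F_+^{(m)}\quad\text{on }A. \tag{17}$$

In the Laguerre case, $e^{-x}F^{(m)}(x)=\sum_k\binom mkb^{(k)}(x)$ is a polynomial in $(m,x)$ whose part of highest degree is $b_d(m+x)^d$. This gives (17).

In the Hermite case, write $b(x)=\mathbb E\tilde b(x+Z)$, where the polynomial $\tilde b$ has the same leading term as $b$. Then $F^{(m)}(x)=\mathbb E(Z^m\tilde b(Z)e^{xZ})$. As $m-d$ is even, there are $c,K$ independent of $m$ such that $s^m\tilde b(s)\ge2c|s|^m$ for $|s|>K$. Hence

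$$F^{(m)}(x)\ge2c\,\mathbb E(|Z|^me^{xZ})-CK^me^{K|x|}.$$

Since $\mathbb E(|Z|^me^{xZ})\ge(2K)^me^{K|x|}\mathbb P(Z>2K)$, (17) follows.

Let $u$ be the $\mathbb L^2(f)$-projection of $b$ on $S_m$. The nonzero analytic function $b-u$ changes sign at least $m$ times in $A$. Otherwise some nonzero element of $S_m$ would have the same signs, contradicting orthogonality. Choose $m$ such points $x_1,\dots,x_m$ and set $t(x)=e^{-Q(x)}\prod_{i=1}^m(x-x_i)\in S_{m+1}$. For any other point $x_0\ge0$, Newton's formula and (17) give

$$|(b-u)(x_0)|=|t(x_0)|\,F[x_0,\dots,x_m]\ge c\,|t(x_0)|\,F_+[x_0,\dots,x_m]. \tag{18}$$

Choose $z>\max_{0\le i\le m}x_i$ such that $\sum_{i=0}^m(z-x_i)^{-1}=z^{\beta-1}$. Let $\Sigma$ be a sum of independent exponential variables with rates $z-x_0,\dots,z-x_m$, independent of $Z$, and let $p$ be its density. For $s>0$, the divided difference of $x\mapsto e^{sx}$ at these nodes is

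$$e^{sz}p(s)\Big/\prod_{i=0}^m(z-x_i).$$

Indeed, as functions of $s$, both have Laplace transform $\mu\mapsto\prod_i(\mu-x_i)^{-1}$. Therefore

$$F_+[x_0,\dots,x_m]=\frac{\bar p(z^{\beta-1})}{(z-x_0)\,t(z)},$$

where $\bar p$ is the density of $V=\Sigma$ in the Laguerre case and of $V=\Sigma+Z$ in the Hermite case.

The density $\bar p$ is log-concave and $\mathbb EV=z^{\beta-1}$. The variance of $V$ is at most 1 in the first case and $1+z^2$ in the second. By Jensen's inequality and the maximal entropy property of the Gaussian law,

$$\log\bar p(\mathbb EV)\ge\mathbb E\log\bar p(V)\ge-\tfrac12\log(2\pi e\operatorname{Var}V).$$

Using $z-x_0\le z$ and then (5), we get

$$F_+[x_0,\dots,x_m]\ge\frac c{\|(1+x^\beta)t\|_\infty}\ge\frac c{m^{3/2}\|t\|}.$$

Thus (18) gives $|b-u|\ge cm^{-3/2}|t|/\|t\|$ on $\mathbb R^+$. In the Hermite case, reflecting $b$, $u$ and the nodes gives the same bound on $\mathbb R^-$. No constant depends on $f$. Squaring, integrating against $f$ and using (3) ends the proof. □

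### 6.4 Proof of Theorem 2(ii) and Corollary 1

We first construct a point $r\in(0,2a_{m+1}]$ and a function $t=qe^{-Q}\in S_{m+1}$ such that

$$q\text{ is admissible},\qquad t(r)=1,\qquad\|t\|_f^2\le Cm\lambda_{m+1}. \tag{19}$$

Let $t^*=q^*e^{-Q}$ attain the minimum defining $\lambda_{m+1}$. In the Hermite case we take it even or odd, which is possible as $f$ is even. By (5), $\int_{|x|\le2a_{m+1}}t^{*2}\ge3/4$. So $t^{*2}(r)\ge c/m$ for some $r\in(0,2a_{m+1}]$.

In the Laguerre case, write $q^*(x)/q^*(r)=\prod_i(1+s_i(x-r))$ with $s_i\in\mathbb C$. We modify this product in three stages, keeping its value at $r$.

1. Replace each $s_i$ by its real part. This does not increase the modulus on $\mathbb R$. A factor now has a negative zero exactly when $0<s_i<1/r$.
2. While two of the $s_i$ lie in $(0,1/r)$, move them apart with fixed sum until one reaches an endpoint. The product of the two factors decreases and stays nonnegative on $\mathbb R^+$.
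3. If one such factor remains, it is a convex combination of $1$ and $x/r$. Replace it by the one with the larger weight, which at most doubles it on $\mathbb R^+$.

The resulting polynomial is admissible and bounded in modulus by $2|q^*/q^*(r)|$ on $A$. After normalization, this gives (19). In the Hermite case, apply the same construction to $q^*$ or $q^*/x$, as a polynomial in $x^2$.

By (8), $q$ has no zero on the circle $|\zeta|=r$. Define

$$u(x)=\frac{e^{-Q(x)}}{2\pi i}\oint_{|\zeta|=r}\frac{F(\zeta)}{q(\zeta)}\,\frac{q(\zeta)-q(x)}{\zeta-x}\,d\zeta.$$

Then $u\in S_m$. For $|x|\ne r$, Cauchy's formula gives

$$b(x)\mathbf 1_{|x|<r}-u(x)=\frac{t(x)}{2\pi i}\oint_{|\zeta|=r}\frac{F(\zeta)}{q(\zeta)}\,\frac{d\zeta}{\zeta-x}.$$

By (8) and $t(r)=1$, we have $|F/q|\le\omega_b(r)$ on the circle. The right-hand side is therefore at most $\omega_b(r)|t(x)|J(|x|/r)$ in modulus, where

$$J(y)=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\phi}{|e^{i\phi}-y|}.$$

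The function $J$ is bounded outside $[1/2,2]$. It is square integrable on this interval, its singularity at 1 being logarithmic. Using (6) on $r/2\le|x|\le2r$, we obtain

$$\|b\mathbf 1_{|x|<r}-u\|_f^2\le C\omega_b^2(r)\,m^2\|t\|_f^2\le C\omega_b^2(2a_{m+1})\,\delta_m.$$

Finally, (6) at $x=r$ gives $f(r)\le C\delta_m$. By monotonicity, $f\le C(f\wedge\delta_m)$ on $|x|\ge r$. This bounds $\|b\mathbf 1_{|x|\ge r}\|_f^2$ and proves (ii). □

Under the assumptions of Corollary 1, Lemmas 1 and 2 give $m=\lambda_m^{-o(1)}$ and $\lambda_{m+1}=\lambda_m^{1+o(1)}$. Also, $f$ decays faster than any power, so $\int b^2f^\epsilon<\infty$ for tempered $b$ and $0<\epsilon<1$. The upper bound follows from (ii) and $f\wedge\delta_m\le f^\epsilon\delta_m^{1-\epsilon}$. The lower bound follows from (i), applied to $m$ or $m+1$. □

### 6.5 Proof of Propositions 1 and 2

Let $\rho=1+\theta$ and $\alpha=1+\theta/2$. For $f=f_\theta$, a change of variable shows that, up to sign,

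$$\vartheta_j(x)=\lambda_1^{-1/2}\varphi_j(\alpha^{1/\beta}x)e^{\theta Q(x)/2}. \tag{20}$$

Here $\lambda_1=2\theta/(2+\theta)$ in the Laguerre case and $\lambda_1=\sqrt{\theta/(\pi(2+\theta))}$ in the Hermite case. The multiplication formulas for $L_j$ and $H_j$ read

$$\sqrt{\lambda_1}\,\vartheta_j=\sum_{0\le k\le j/\beta}(-1)^{\beta k}v_{j,k}\,\varphi_{j-\beta k},\qquad v_{j,k}=\frac{\alpha^{j/\beta-k}}{k!}\Big(\frac\theta{2\beta}\Big)^k\Big(\frac{j!}{(j-\beta k)!}\Big)^{1/\beta}.$$

In both cases, the sums $\sum_kv_{j,k}^2$ have the Legendre-type generating function

$$\sum_jw^j\sum_kv_{j,k}^2=\big[(1-w)(1-\rho^{2/\beta}w)\big]^{-1/2}.$$

Its dominant singularity gives

$$\|\vartheta_j\|^2\sim\frac{\rho^{2j/\beta}}{\lambda_1\sqrt{\pi j(1-\rho^{-2/\beta})}}. \tag{21}$$

The ratio $v_{j,k+1}/v_{j,k}$ decreases in $k$. When $k/j\to s$, it tends to $\theta(1-\beta s)/(2\alpha\beta s)$, which equals 1 at $s_0=\theta/(2\beta\rho)$. The weights $v_{j,k}^2$ therefore concentrate on $k/j=s_0+o(1)$. In this range $v_{j+\beta,k+1}/v_{j,k}\to\rho$, so

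$$|\langle\vartheta_j,\vartheta_{j+\beta}\rangle|\ge(\rho-o(1))\|\vartheta_j\|^2\sim\|\vartheta_j\|\,\|\vartheta_{j+\beta}\|.$$

For fixed $N$, the vectors $\vartheta_{m-1-\beta l}/\|\vartheta_{m-1}\|$, $0\le l\le N$, are thus asymptotically collinear, with norms tending to $\rho^{-l}$. Those with $l>N$ have total squared norm $O(\rho^{-2N})$. In the Hermite case, the other parity forms an orthogonal block, which is asymptotically smaller by the factor $1/\rho$. By (4),

$$\|\Psi_m^{-1}\|_{\rm op}\sim\|\vartheta_{m-1}\|^2/(1-\rho^{-2}),$$

and (21) gives both equivalents.

In the Laguerre case, $\int_0^\infty L_j((2+\theta)x)e^{-\rho x}dx=(-1)^j\rho^{-j-1}$. So the numbers $\langle1,\vartheta_j\rangle_f^2$ are geometric with ratio $\rho^{-2}$. They sum to 1, whence $B_m(1)=\rho^{-2m}$. □

For Proposition 2, let $t\in S_m$ with $\|t\|=1$, and let $k=\lfloor\epsilon m/2\rfloor$. Iterating (5) gives $\|x^kt\|\le((1+\epsilon/2)a_m)^k$. Hence $\int_{|x|>(1+\epsilon)a_m}t^2\le e^{-cm}$, which yields the lower bound.

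For the upper bound, choose $\theta>0$ with $\theta(1-\epsilon)<\log(1+\theta)$, and let $t$ be a minimizer in (3) for the design $f_\theta$. By Proposition 1,

$$\int_{|x|\le(1-\epsilon)a_m}t^2\le\frac{\|t\|_{f_\theta}^2}{f_\theta((1-\epsilon)a_m)}\le C\sqrt m\,\exp\Big(\frac{2m}\beta\big[\theta(1-\epsilon)-\log(1+\theta)\big]\Big).$$

As $f$ is bounded and monotone, $\|t\|_f^2\le e^{-cm}+f((1-\epsilon)a_m)$ for large $m$. For regularly varying $f$, let $m\to\infty$ and then $\epsilon\to0$. □

### 6.6 Proof of Theorem 3

Set $\tau_m=(m\log n/(\mathfrak dn))^{1/\gamma}$. Then $m\in\widehat{\mathcal M}_n$ if and only if $\hat\lambda_m\wedge1\ge\tau_m$, and $\widehat{\mathcal M}_n=\{1,\dots,\widehat M_n\}$.

**Lemma 3** *If $T_n\in S_{\widehat M_n}$ and $\mathbb E\|T_n-b\|_f^2=O(n^{-s/\gamma})$ for some $s>0$, then $B_m(b)=O(\lambda_{m+1}^s)$.*

**Proof.** For large $m$, take $n=\lfloor\lambda_{m+1}^{-\gamma}\rfloor$, so that $\tau_{m+1}\ge2\lambda_{m+1}$. Testing $\widehat\Psi_{m+1}$ on a minimizer in (3) shows that $\mathbb E\hat\lambda_{m+1}\le\lambda_{m+1}$. By Markov's inequality, $\mathbb P(\widehat M_n\le m)\ge1/2$. The risk of $T_n$ is then at least $B_m(b)/2$. □

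If Theorem 3 fails, Lemma 3 gives $B_m(b)\le C\lambda_{m+1}^s$ for some $s>1$. Let $u_m$ be the $\mathbb L^2(f)$-projection of $b$ on $S_m$.

Put $m_k=\max\{m:\lambda_m\ge2^{-k}\}$. Then

$$\|u_{m_{k+1}}-u_{m_k}\|^2\le2^{k+1}B_{m_k}(b)\le C2^{-k(s-1)}.$$

So $u_{m_k}$ converges in $\mathbb L^2(dx)$. It also converges to $b$ in $\mathbb L^2(f)$, and hence $\int_{\{f>0\}}b^2dx<\infty$. This settles the second case of the theorem.

Suppose now that $b$ is a nonzero polynomial. Theorem 2(i) forces $\lambda_m\ge m^{-K}$ for some $K$ and all large $m$. Thus $\|u_m\|\le m^{K/2}\|b\|_f$. By (5),

$$\|x^mu_m\|_\infty\le2\sqrt m\,a_{2m}^m\|u_m\|,$$

so $u_m$ tends to 0 uniformly on $|x|\ge2a_{2m}$. This set contains $\{|x|^\beta>16m\}$, and it follows that $\mathbb P(|X_1|^\beta>16m)\le CB_m(b)$.

Fix $1<s'<s$. For large $m$, Lemma 1 gives

$$\lambda_{32m+1}\le C(e^{-cm}+\lambda_{m+1}^s)\le\lambda_{m+1}^{s'}.$$

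Iterating this inequality contradicts $\lambda_m\ge m^{-K}$. □

### 6.7 Proof of Theorem 4

Let $M^-=\max\{m:\lambda_m\ge2\tau_m\}$ and $M^+=\max\{m:\lambda_m\ge\tau_m/8\}$. Both tend to infinity with $n$. In all three parts of the theorem, $X_1$ has all its moments. Lemma 1 therefore yields

$$M^+=n^{o(1)},\qquad\lambda_{M^-+1}\le n^{-1/\gamma+o(1)},\qquad\lambda_{M^+}\ge cn^{-1/\gamma}. \tag{22}$$

The next lemma follows the standard arguments of Cohen *et al.* (2013) and Comte and Genon-Catalot (2020a).

**Lemma 4** *Let $\gamma,\mathfrak d$ be as in Theorem 4. If $X_1$ has all its moments and $b\in\mathbb L^4(f)$, then for large $n$,*

$$\tfrac12B_{M^+}(b)\le\mathbb E\|\hat b_{\hat m}-b\|_f^2\le C\big(B_{M^-}(b)+M^+/n\big).$$

**Proof.** Uniformly in $m\le M^++1$, we have $\tau_m\to0$. Hence, for large $n$,

$$n\tau_m/m=\tau_m^{1-\gamma}\log(n)/\mathfrak d\ge1000\log n.$$

Let $\Omega$ be the event on which $\|t\|_f^2\le2\|t\|_n^2$ for all $t\in S_{M^+}$, and $\widehat M_n\le M^+$.

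For the first condition, we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $V_i\in\mathbb R^m$ are i.i.d. with $\mathbb EV_iV_i'=\mathrm{Id}_m$ and $|V_i|^2\le K$, then the smallest eigenvalue of $n^{-1}\sum_iV_iV_i'$ is below $1/2$ with probability at most $me^{-n/(8K)}$. Take $m=M^+$ and $V_i=(\vartheta_j(X_i))_{j<m}$. By (5), we may take $K=2m/\lambda_m\le16m/\tau_m$, so this probability is at most $n^{-7}$.

For the second condition, take $m=M^++1$ and a minimizer $t$ in (3). The variables $\xi_i=t^2(X_i)/(2m)$ lie in $[0,1]$. Their sum has mean at most $y/8$, where $y=n\tau_m/(2m)$. The scalar Chernoff bound gives

$$\mathbb P(\widehat M_n\ge m)\le\mathbb P\Big(\sum_i\xi_i\ge y\Big)\le e^{(e-1)y/8-y}\le n^{-7}.$$

Thus $\mathbb P(\Omega^c)\le2n^{-7}$, which proves the lower bound.

On $\Omega$, we have $\hat\lambda_{M^-}\ge\lambda_{M^-}/2\ge\tau_{M^-}$, so $M^-\in\widehat{\mathcal M}_n$. Let $u$ be the $\mathbb L^2(f)$-projection of $b$ on $S_{M^-}$, and let $h=\hat b_{\hat m}-u\in S_{M^+}$. Denote by $\Pi$ the empirical orthogonal projection on $S_{M^+}$. The definition of $\hat m$ gives

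$$\|h\|_n^2\le2\|h\|_n\big(\|b-u\|_n+\|\Pi\varepsilon\|_n\big)+\kappa\sigma_\varepsilon^2M^+/n.$$

We have $\mathbb E\|b-u\|_n^2=B_{M^-}(b)$ and $\mathbb E\|\Pi\varepsilon\|_n^2\le\sigma_\varepsilon^2M^+/n$. Together with $\|h\|_f^2\le2\|h\|_n^2$, this yields the upper bound on $\Omega$.

On $\Omega^c$, (5) and the cutoff give $\|\hat b_{\hat m}\|_f^2\le Cn\|\hat b_{\hat m}\|_n^2\le C\sum_iY_i^2$. The event $\Omega$ depends only on the design. By the Cauchy–Schwarz inequality, its complement contributes $O(n\,\mathbb P(\Omega^c)^{1/2})=O(1/n)$ to the risk. □

Part (i) follows from Lemma 4, (22), Corollary 1 and Lemma 2. Part (ii) follows from Lemma 4 and (22), since Theorem 1 gives $B_m(b)\le Cm^{2d}\lambda_{m+1}$.

For (iii), let $f=f_\theta$ and $\rho=1+\theta$. By Proposition 1, $\lambda_m=\rho^{-2m/\beta+o(m)}$.

Assume first that $\omega_b(r)\le e^{o(r^\beta)}$. Then $\omega_b(2a_{m+1})\le e^{o(m)}$, and $\int b^2f^\epsilon<\infty$ for all $\epsilon>0$. Theorem 2(ii) gives $B_m(b)\le\lambda_{m+1}^{1-o(1)}$, and (7) follows from Lemma 4 and (22).

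Conversely, assume (7). By Lemma 3,

$$|\langle b,\vartheta_j\rangle_f|\le B_j(b)^{1/2}\le\rho^{-(1-o(1))j/\beta}.$$

For $0<s<1$ and $w\in\mathbb C$, the Laguerre generating function and Mehler's formula give

$$|L_j(w)|\le L_j(-|w|)\le\frac{s^{-j}}{1-s}\,e^{s|w|/(1-s)},\qquad\frac{|H_j(w)|^2}{2^jj!}\le\frac{s^{-j}}{\sqrt{1-s^2}}\,e^{2s|w|^2/(1-s)}.$$

With (20), we get in both cases

$$|\vartheta_j(z)e^{Q(z)}|\le C_s\,s^{-j/\beta}\exp\Big(\frac{(2+\theta)s}{1-s}\,Q(|z|)\Big),\qquad z\in\mathbb C.$$

Take $s>1/\rho$. The series $\sum_j\langle b,\vartheta_j\rangle_f\,\vartheta_je^Q$ then converges locally uniformly to an entire function $F$. This function equals $be^Q$ a.e. on $A$, so it does not depend on $\theta$. Letting $s\downarrow1/\rho$, we find

$$\limsup_{|z|\to\infty}\frac{\log|F(z)|}{Q(|z|)}\le1+\frac2\theta.$$

As $\theta$ is arbitrary, $\omega_b(r)\le e^{o(r^\beta)}$. □
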